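# Accelerating the modulus-based matrix splitting method by varying the number of inner iterations

Claude

*Autonomous unpublished manuscript*

**Abstract** The modulus-based matrix splitting method with inner iteration solves the complementarity problem for $Au+\Phi(u)+q$ and evaluates $\Phi$ once per outer iteration. We ask whether varying the number of inner iterations, with all other parameters fixed, can lower the order of the number of outer iterations. Let $A$ be symmetric positive definite with smallest eigenvalue $\mu$, let $\Phi$ be diagonal, nondecreasing and $L$-Lipschitz, and let $\kappa=L/\mu\ge1$. For $\Omega=\omega I$ and the splittings $M=A$ and $M=\Omega$, every constant inner count needs order $\kappa\log(1/\varepsilon)$ outer iterations in the worst case. We prove that, if $\omega\ge\max\{2\|A\|_2,12000L\}$, an explicit sequence of inner counts depending only on $\omega/L$ needs $O(\kappa^{\theta}\log(1/\varepsilon))$ outer iterations, where $\theta=\log_{1+\sqrt2}2\approx0.7864$. The implied constant is absolute, but large. The bound also holds when $\Phi$ is any $L$-Lipschitz gradient of a convex function. In that class, a recent lower bound for gradient descent shows that no prescribed sequence has a better order.

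**Keywords** Nonlinear complementarity problem, modulus-based matrix splitting, nonstationary inner iteration, silver ratio.

**MSC(2010)** 90C33, 65F10, 90C25.

## 1. Introduction

The subject of this paper is the nonlinear complementarity problem (NCP) of finding $u\in\mathbb R^n$ with

$$u\ge0,\qquad F(u):=Au+\Phi(u)+q\ge0,\qquad u^TF(u)=0. \tag{1.1}$$

We make the following assumption.

**(H)** The matrix $A$ is symmetric positive definite with smallest eigenvalue $\mu$. The mapping $\Phi$ is the gradient of a convex function $\varphi$ on $\mathbb R^n$ and is $L$-Lipschitz in the Euclidean norm. Moreover, $\kappa:=L/\mu\ge1$.

The main case is a diagonal mapping whose components $\Phi_i(u_i)$ are nondecreasing and $L$-Lipschitz on $[0,\infty)$, extended by constants to the left of $0$. Under (H), problem (1.1) has a unique solution $u^*$, which is the minimizer over $u\ge0$ of

$$f(u)=\tfrac12u^TAu+q^Tu+\varphi(u).$$

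Modulus-based matrix splitting methods were introduced for linear complementarity problems by Bai [3]. Xia and Li [14] and Huang and Ma [6] extended them to problems of the form (1.1). Ma and Wang [11] proposed freezing $\Phi$ during $l_k+1$ inner iterations, in order to save outer iterations and the communication that they require. Their Remark 2.1 allows $l_k$ to depend on $k$. Their analysis keeps it constant, however, and their Theorem 3.2 for symmetric positive definite matrices requires $L<\mu$. This leads to our question: *can a nonconstant sequence $l_k$ beat every constant one by more than a constant factor?*

The answer is yes. Put

$$\rho=1+\sqrt2,\qquad \theta=\log_\rho2\approx0.7864.$$

For $\Omega=\omega I$ with $\omega\ge\max\{2\|A\|_2,12000L\}$, and for the splittings $M=A$ and $M=\Omega$, we construct a sequence $l_k$ whose error bound halves every $O(\kappa^\theta)$ outer iterations (Theorem 3.1). This count does not depend on $n$, $\|A\|_2$ or $\omega$, and the sequence does not depend on $\mu$. Every constant sequence needs order $\kappa$ outer iterations, even for diagonal $\Phi$. Over the whole class (H), the order $\kappa^\theta$ is optimal among prescribed sequences (Theorem 3.2).

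The exponent $\theta$ comes from the silver stepsizes for gradient descent of Altschuler and Parrilo [1, 2], whose idea of recursive gluing we use. Our block inequality is modelled on those of Zhang and Jiang [15], Grimmer, Shu and Wang [5], and Zhang, Lee, Du and Chen [16]. Liu and Ye [10] proved that the silver rate is almost optimal for strongly convex gradient descent with prescribed steps. Jeong and Hong [7] proved that it is optimal, and our optimality statement is a reduction to their theorem.

The closest upper bound is due to Bok and Altschuler [4], who obtained the silver rate for the proximal gradient method. Applied to (1.1), their result either requires the exact solution of a linear complementarity problem with a varying shift at every step, or gives a bound in terms of $(\|A\|_2+L)/\mu$. The method of [11] has no varying stepsize, and its inner loop does not compute a proximal point. For $M=A$, that loop is a truncated Peaceman–Rachford iteration, which may oscillate. Our main work is to control this loop on the time scale $1/L$, however large $\|A\|_2/L$ is, with errors that do not accumulate in the recursion. Methods with momentum, such as accelerated gradient sliding [9], need only $O(\sqrt\kappa\log(1/\varepsilon))$ evaluations of $\Phi$. Here we leave the iteration of [11] unchanged.

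For a vector $x$, the absolute value $|x|$ and the positive part $x_+$ are taken componentwise. We write $\|x\|_2$ for the Euclidean norm and $\|x\|_A^2=x^TAx$. For symmetric matrices, $P\preceq P'$ means that $P'-P$ is positive semidefinite. The largest $j$ such that $2^j$ divides $k$ is denoted by $\nu(k)$.

Section 2 describes the method and the sequence of inner counts. Section 3 proves the upper and lower bounds. An example is given in Section 4, and Section 5 concludes the paper.

## 2. Nonstationary modulus-based matrix splitting iteration methods

We first recall a standard property of

$$B_u(w)=\varphi(w)-\varphi(u)-\Phi(u)^T(w-u).$$

**Lemma 2.1** ([12, Theorem 2.1.5]). *Let $Q$ be symmetric positive definite and $\|x\|^2=x^TQx$. If $0\le B_u(w)\le\frac\ell2\|w-u\|^2$ for all $u,w\in\mathbb R^n$, then*

$$B_u(w)\ge\frac1{2\ell}\|Q^{-1}(\Phi(w)-\Phi(u))\|^2\quad\text{for all }u,w.$$

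Let $A=M-N$, $\Omega=\omega I$ with $\omega>0$, and $h>0$.

**Method 2.1** ([11]).

Step 1: Choose $u^{(0)}\ge0$ and integers $l_0,l_1,\ldots\ge0$. Set $k=0$.

Step 2: Starting from

$$x^{(k,0)}=\frac1h\big(u^{(k)}-\Omega^{-1}F(u^{(k)})\big), \tag{2.1}$$

solve, for $j=0,\ldots,l_k$,

$$(\Omega+M)x^{(k,j+1)}=Nx^{(k,j)}+(\Omega-A)|x^{(k,j)}|-\frac2h\big(q+\Phi(u^{(k)})\big). \tag{2.2}$$

Step 3: Set $u^{(k+1)}=(hx^{(k,l_k+1)})_+$, increase $k$ by one, and go to Step 2.

We treat two splittings. For each, we measure the length of an outer iteration by its *duration* $t_k$.

(a) For $M=A$ we obtain the method MSI of [11]. We put $t_k=2l_k+3$.

(b) For $M=\Omega$ we obtain a Richardson variant, which we call MRI. We put $t_k=l_k+2$.

**Remark 2.1.** The initial vector (2.1) is the one used in Remark 2.2 and in the convergence proofs of [11]. The displayed algorithm in [11] instead continues from the previous inner iterate. For MRI this only changes the duration to $l_k+1$, so Theorem 3.1 covers both versions. For MSI we treat only (2.1).

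We now choose the durations. Assume

$$\omega\ge\max\{2\|A\|_2,\,12000L\}, \tag{2.3}$$

and let $\tau$ be the largest odd integer not exceeding $\omega/(60L)$. Starting from $T_0=0$, define

$$\alpha_j=\begin{cases}\tau,&0\le j\le10,\\ \text{the largest odd integer}\le (T_j-\tau)/\rho,&j\ge11,\end{cases}\qquad T_{j+1}=2T_j+\alpha_j.$$

Our schedule is

$$t_k=\alpha_{\nu(k+1)},\qquad k=0,1,2,\ldots. \tag{2.4}$$

Its first $2^j-1$ terms form a block $\mathcal B_j$ of total duration $T_j$, and $\mathcal B_{j+1}=(\mathcal B_j,\alpha_j,\mathcal B_j)$.

**Remark 2.2.** We have $T_j=(2^j-1)\tau$ for $j\le11$. For $j\ge11$, the identity $2+1/\rho=\rho$ gives $T_{j+1}-\tau\ge\rho(T_j-\tau)$. Checking $j\le11$ directly and using $\rho^{11}<8\cdot2046$, we obtain

$$T_j\ge\tfrac18\tau\rho^j\quad(j\ge1),\qquad 504\tau\le\alpha_j\le\frac{T_j-\tau}{\rho}\quad(j\ge11). \tag{2.5}$$

## 3. Convergence analysis

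Until the end of the proof of Theorem 3.1, we assume (H) and (2.3). In the lemmas and proofs we divide $A,M,N,\Omega,\Phi,q$, and hence $\varphi$ and $f$, by $\omega$. The iterates are unchanged and $\Omega=I$. The numbers $\mu,L,\omega$ keep their original values. Put

$$Q=I-A,\qquad\langle x,y\rangle=x^TQy,\qquad\|x\|^2=\langle x,x\rangle,$$

$$\hat\mu=\mu/\omega,\qquad\ell=2L/\omega,\qquad\eta=\tau/7.$$

Then $\frac12I\preceq Q\preceq I$, so Lemma 2.1 applies. Moreover,

$$\tau\ge199,\qquad\ell\tau\le\frac1{30},\qquad\frac1{61\kappa}\le\hat\mu\tau\le\frac1{60}. \tag{3.1}$$

The inner loop started at $u$ acts on the quadratic function $G_u=f-B_u$, which satisfies $G_u(u)=f(u)$. Both $f$ and $G_u$ are $\hat\mu$-strongly convex in the norm $\|\cdot\|$.

A pair $(s,\gamma)$ is a *certificate* of a function $G$ at $x\ge0$ if

$$G(w)\ge G(x)-\gamma+\langle s,w-x\rangle\quad\text{for all }w\ge0.$$

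Thus $\gamma\ge0$ and $s$ is a $\gamma$-subgradient. The *cost* of the certificate is $\|s\|^2+2\gamma/\eta$. Convex combinations of certificates are certificates. Define

$$\sigma(u)^2=\frac2\eta\max_{w\ge0}\Big\{G_u(u)-G_u(w)-\frac1{2\eta}\|w-u\|^2\Big\}.$$

This quantity also appears in the proximal Polyak–Łojasiewicz inequality [8].

The number $\sigma(u)^2$ is the least cost of a certificate of $G_u$ at $u$. Indeed, inserting any certificate into the maximum bounds $\sigma(u)^2$ by its cost. If $\hat u$ is the maximizer, equality holds for $s=(u-\hat u)/\eta$ and $\gamma=G_u(u)-G_u(\hat u)-\eta\|s\|^2$. Also, $G_u(w)+\frac1{2\eta}\|w-u\|^2\ge f(w)$ because $\ell\eta\le1$. Hence

$$\sigma(u)^2\le\frac{14}{\tau}\big(f(u)-f(u^*)\big). \tag{3.2}$$

The first lemma describes one inner loop.

**Lemma 3.1.** *Let one outer iteration of MSI or MRI with duration $t\ge\tau$ take $u\ge0$ to $u^+$. Put*

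$$\sigma=\sigma(u),\qquad g=\frac{u-u^+}{t},\qquad D=\frac{G_u(u)-G_u(u^+)}{t}.$$

*(i) For all $w\ge0$,*

$$t\big(f(u)-f(w)\big)+tB_u(w)+\tfrac12\|u^+-w\|^2\le\tfrac12\|u-w\|^2+\tfrac12t^2\sigma^2. \tag{3.3}$$

*(ii) We have $\|g\|\le\sigma$, $\ 0\le D\le\sigma^2$, and $\sigma^2-D\le3(\sigma^2-\|g\|^2)$.*

*(iii) If $t=\tau$, then $G_u$ has a certificate at $u^+$ of cost at most $D$.*

**Proof.** Write $G=G_u$ and $p=q+\Phi(u)$, so that $G(w)=\frac12w^TAw+p^Tw+\text{const}$. Fix a certificate $(s,\gamma)$ at $u$ of cost $\sigma^2$. Since $t\ge\tau$,

$$t\|s\|^2+14\gamma\le t\sigma^2. \tag{3.4}$$

For both methods, $\|g\|\le\sigma$ will follow from (3.3) with $w=u$.

*Identities for MSI.* Let $t=2m+1$, and let $z_0,\ldots,z_m$ be the inner iterates multiplied by $h$. Put $J=(I+A)^{-1}$, $C=JQ=2J-I$, and

$$u_j=(z_j)_+,\qquad v_j=u_j-z_j,\qquad y_j=Q^{-1}(z_j+p),\qquad d_j=y_j-u_j.$$

Then $y_0=u$, $u_m=u^+$, $v_j\ge0$ and $v_j^Tu_j=0$. Since $Au_j+p=Qd_j+v_j$,

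$$G(w)=G(u_j)+\langle d_j,w-u_j\rangle+v_j^Tw+\tfrac12\|w-u_j\|_A^2. \tag{3.5}$$

Using $|z_j|=2u_j-z_j$ in (2.2), we obtain

$$z_j-z_{j+1}=2Cd_j,\qquad y_j-y_{j+1}=2Jd_j,$$

$$\delta_j:=u_j-u_{j+1}=Cd_j+d_{j+1},\qquad|z_j|-|z_{j+1}|=2d_{j+1}.$$

Thus $v_j-v_{j+1}=d_{j+1}-Cd_j$. Multiplication by $\delta_j^T$ gives

$$v_j^Tu_{j+1}+v_{j+1}^Tu_j=\|Cd_j\|_2^2-\|d_{j+1}\|_2^2. \tag{3.6}$$

Let $e_j=\frac12(d_j+d_{j+1})$. The inequality $\big||z_j|-|z_i|\big|\le|z_j-z_i|$, for $i=j+1$ and $i=j+2$, gives $|d_{j+1}|\le|Cd_j|$ and $|e_{j+1}|\le|Ce_j|$. Since $C^2\preceq Q\preceq I$, both $\|d_j\|$ and $\|e_j\|$ are nonincreasing.

Put $\psi_j=G(u_j)+\frac12\|d_j\|^2$, which is the envelope function used in [13]. By (3.5) with index $j+1$ and $w=u_j$,

$$\psi_j-\psi_{j+1}=\tfrac12\|\delta_j\|_2^2+\tfrac12\big(\|d_j\|^2-\|Cd_j\|^2\big)+v_{j+1}^Tu_j.$$

We claim that

$$\max\{\tfrac12\|\delta_j\|^2,\,2\|e_j\|^2\}\le\psi_j-\psi_{j+1}\le2\|d_j\|^2. \tag{3.7}$$

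The first lower bound is immediate. For the second, write $2e_j=\delta_j+(I-C)d_j$ in an orthonormal eigenbasis of $A$. For an eigenvalue $a$ and $c=(1-a)/(1+a)$, use

$$(1-a)(\xi+\zeta)^2\le\xi^2+\frac{1-a}{a}\zeta^2,\qquad\frac{(1-c)^2}{a}=1-c^2.$$

This gives $4\|e_j\|^2\le\|\delta_j\|_2^2+\|d_j\|^2-\|Cd_j\|^2$, as required. For the upper bound, (3.5) with $w=u_{j+1}$ gives

$$\psi_j-\psi_{j+1}\le\langle d_j,Cd_j+d_{j+1}\rangle+\tfrac12\|d_j\|^2-\tfrac12\|d_{j+1}\|^2\le2\|d_j\|^2.$$

*The decrease of $G$ for MSI.* Put $\Gamma_j=G(u)-G(u_j)$ and $P_j=\psi_0-\psi_j$. Since $u-u_0=d_0$, equation (3.5) and the certificate give

$$\|d_0\|^2\le\Gamma_0\le\gamma+\tfrac12\|s\|^2+\tfrac12\|d_0\|^2.$$

Consequently $\|d_j\|^2\le\|s\|^2+2\gamma$ for all $j$, and

$$\Gamma_j=\Gamma_0-\tfrac12\|d_0\|^2+P_j+\tfrac12\|d_j\|^2\ge\tfrac12\|d_0\|^2+P_j+\tfrac12\|d_j\|^2. \tag{3.8}$$

On the other hand, $\langle s,\delta_i\rangle\le\|s\|^2+\frac14\|\delta_i\|^2$ and (3.7) yield

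$$\Gamma_j\le\gamma+\Big\langle s,d_0+\sum_{i<j}\delta_i\Big\rangle\le\gamma+(j+\tfrac12)\|s\|^2+\tfrac12\|d_0\|^2+\tfrac12P_j.$$

Hence $P_j\le2\gamma+(2j+1)\|s\|^2-\|d_j\|^2$, and so

$$P_{j+1}\le P_j+2\|d_j\|^2\le4\gamma+(2j+2)\|s\|^2.$$

Together with $P_0=0$ and the equality in (3.8), this proves

$$\Gamma_j\le6\gamma+(2j+1)\|s\|^2,\qquad G(u)-\psi_m\le5\gamma+(2m+\tfrac12)\|s\|^2. \tag{3.9}$$

*Part (i) for MSI.* Let $w\ge0$ and $r=w-u_j$. The midpoint of $y_j$ and $y_{j+1}$ is $u_j+AJd_j$. Therefore (3.5) gives

$$\begin{aligned}&2\big(G(u_j)-G(w)\big)+\tfrac12\|y_{j+1}-w\|^2-\tfrac12\|y_j-w\|^2\\&\qquad\le-2(Cd_j)^TAr-\|r\|_A^2-2(Cd_j)^TAJd_j\\&\qquad\le\|Cd_j\|_A^2-2(Cd_j)^TAJd_j\le0.\end{aligned} \tag{3.10}$$

The last inequality holds because the matrices commute and $0\preceq C\preceq J$. Equation (3.5) also gives

$$\psi_m-G(w)+\tfrac12\|u_m-w\|^2\le\tfrac12\|y_m-w\|^2.$$

Add this to (3.10) for $j=0,\ldots,m-1$. By (3.9) and (3.4),

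$$2\sum_{j<m}\Gamma_j+G(u)-\psi_m\le6t\gamma+\tfrac12t^2\|s\|^2\le\tfrac12t^2\sigma^2.$$

Since $G(u)=f(u)$ and $G(w)=f(w)-B_u(w)$, inequality (3.3) follows.

*Part (ii) for MSI.* The bounds $0\le D\le\sigma^2$ follow from $tD=\Gamma_m$, (3.8), (3.9) and (3.4). Summing (3.10) with $w=u$ gives $\|u-y_m\|^2\le24m\gamma+4m^2\|s\|^2$. Hence

$$\big(\|u-y_m\|+\|d_0\|\big)^2\le t\Big(\frac{\|u-y_m\|^2}{2m}+\|d_0\|^2\Big)\le t\big(t\|s\|^2+14\gamma\big)\le t^2\sigma^2.$$

Also, $d_0+d_m+2\sum_{j<m}\delta_j=3tg-(u-y_m)-d_0$. By (3.8) and (3.7),

$$\begin{aligned}tD&\ge\tfrac12\|d_0\|^2+\tfrac12\|d_m\|^2+\tfrac12\sum_{j<m}\|\delta_j\|^2\\&\ge\sigma\Big(\|d_0\|+\|d_m\|+2\sum_{j<m}\|\delta_j\|\Big)-t\sigma^2\ge3t\sigma\|g\|-2t\sigma^2.\end{aligned}$$

As $\sigma\ge\|g\|$, this proves (ii).

*Part (iii) for MSI.* Write $d_{m-1}=e+o$ and $d_m=e-o$, where $e=e_{m-1}$. By (3.5), both $(d_m,0)$ and $(d_{m-1},\gamma')$ are certificates at $u_m$, where $\gamma'=v_{m-1}^Tu_m+\frac12\|\delta_{m-1}\|_A^2$. From (3.6) and $C^2(I+A)\preceq Q$,

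$$\begin{aligned}\gamma'&\le\|Cd_{m-1}\|_2^2-\|d_m\|_2^2+\|Cd_{m-1}\|_A^2+\|d_m\|_A^2\\&\le\|d_{m-1}\|^2-\|d_m\|^2=4\langle e,o\rangle.\end{aligned}$$

Combine the two certificates with weights $\frac12+\frac1\eta$ and $\frac12-\frac1\eta$, respectively. The resulting cost is at most

$$\Big\|e-\frac2\eta o\Big\|^2+\frac4\eta\langle e,o\rangle=\|e\|^2+\frac{196}{\tau^2}\|o\|^2\le\|e\|^2+\frac{\|o\|^2}{\tau}.$$

By (3.8), (3.7) and the monotonicity of $\|d_j\|$ and $\|e_j\|$,

$$\tau D\ge\tfrac12\|d_{m-1}\|^2+\tfrac12\|d_m\|^2+2m\|e\|^2=\tau\|e\|^2+\|o\|^2.$$

This proves (iii).

*The method MRI.* Here $u^+=x_t$, where $x_0=u$ and $x_j=(Qx_{j-1}-p)_+$. Put $s_j=x_{j-1}-x_j$. As in (3.5), the pair $(s_j,0)$ is a certificate at $x_j$. Equivalently,

$$G(x_j)+\tfrac12\|s_j\|^2-G(w)+\tfrac12\|x_j-w\|^2\le\tfrac12\|x_{j-1}-w\|^2\quad(w\ge0). \tag{3.11}$$

In particular, $G(x_{j-1})-G(x_j)\ge\|s_j\|^2$. With $S_j=\sum_{i\le j}\|s_i\|^2$, we have

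$$S_j\le G(u)-G(x_j)\le\gamma+\tfrac j2\|s\|^2+\tfrac12S_j.$$

It follows that

$$S_j\le G(u)-G(x_j)\le2\gamma+j\|s\|^2,\qquad G(u)-G(x_j)-\tfrac12\|s_j\|^2\le2\gamma+(j-\tfrac12)\|s\|^2.$$

By (3.4), the first estimate gives $D\le\sigma^2$, and the second gives (i) after summing (3.11). Finally, $\|s_{j+1}\|\le\|Qs_j\|_2\le\|s_j\|$, so $D\ge S_t/t\ge\max\{\|g\|^2,\|s_t\|^2\}$. This proves (ii) and (iii). □

The next lemma describes the effect of evaluating $\Phi$ at the new point.

**Lemma 3.2.** *In the setting of Lemma 3.1, put $\sigma_+=\sigma(u^+)$. For all $w$,*

$$2\tau^2\sigma_+^2-\tau B_{u^+}(w)\le2\tau^2\sigma^2+84\tau t\big(\sigma^2-\|g\|^2\big)+\tau B_u(w). \tag{3.12}$$

*If $t=\tau$, then also*

$$\sigma_+\le\sigma,\qquad f(u)-f(u^+)\ge\tau(2\sigma_+^2-\sigma^2). \tag{3.13}$$

**Proof.** Let $b=Q^{-1}(\Phi(u^+)-\Phi(u))$. If $(s,\gamma)$ is a certificate of $G_u$ at $u^+$, then $(s+b,\gamma)$ is a certificate of $G_{u^+}$ at $u^+$. Since $B_u(u^+)+B_{u^+}(u)=-t\langle b,g\rangle$, Lemma 2.1 gives

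$$t\langle b,g\rangle\le-B_u(u^+)-\frac1{2\ell}\|b\|^2\le0. \tag{3.14}$$

Expanding (3.3) and using $\|g\|\le\sigma$ shows that $(g,\,t(\sigma^2-D))$ is a certificate of $G_u$ at $u^+$. Thus, by Lemma 3.1(ii),

$$\sigma_+^2\le\|g+b\|^2+\frac{14t}{\tau}(\sigma^2-D)\le\sigma^2+\|b\|^2+\frac{42t}{\tau}\big(\sigma^2-\|g\|^2\big).$$

Lemma 2.1 also gives $\|b\|^2\le4\ell\big(B_u(w)+B_{u^+}(w)\big)$. Since $8\ell\tau\le1$, we obtain (3.12).

Now let $t=\tau$ and $\lambda=1/30\ge\ell\tau$. Combine the certificate above, with weight $\lambda$, and the certificate $(s',\gamma')$ of Lemma 3.1(iii), with weight $1-\lambda$. After adding $b$, the vector of the combination is $\lambda(g+b/\lambda)+(1-\lambda)s'$. Convexity of the squared norm and (3.14) give

$$\begin{aligned}\sigma_+^2&\le\lambda\|g+b/\lambda\|^2+14\lambda(\sigma^2-D)+(1-\lambda)D\\&\le D+15\lambda(\sigma^2-D)-\frac2\tau B_u(u^+)=\frac{\sigma^2+D}{2}-\frac2\tau B_u(u^+).\end{aligned}$$

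Since $D\le\sigma^2$ and $f(u)-f(u^+)=\tau D-B_u(u^+)$, both inequalities in (3.13) follow. □

A *block* is a finite sequence of outer iterations. We call a block of total duration $T$ *admissible* if, for every starting point $x\ge0$, its endpoint $y$ satisfies

$$\begin{aligned}&T\big(f(y)-f(w)\big)+\tau B_x(w)+\tfrac12\|y-w\|^2+\tfrac12T^2\sigma(y)^2\\&\qquad\le\tfrac12\|x-w\|^2+2\tau^2\big(\sigma(x)^2-\sigma(y)^2\big)\qquad\text{for all }w\ge0.\end{aligned} \tag{3.15}$$

**Lemma 3.3.** *(i) Every block $(\tau,\ldots,\tau)$ is admissible.*

*(ii) If $\mathcal B$ is admissible with total duration $T$, and a duration $\alpha$ satisfies $504\tau\le\alpha\le(T-\tau)/\rho$, then $(\mathcal B,\alpha,\mathcal B)$ is admissible.*

**Proof.** (i) Let the outer iterates be $x=x_0,\ldots,x_r=y$, and put $\xi_i=\sigma(x_i)^2-\sigma(y)^2$. By (3.13), we have $\xi_0\ge\cdots\ge\xi_r=0$ and

$$f(x_i)-f(y)\ge\tau\Big((r-i)\sigma(y)^2+\sum_{j>i}\xi_j-\xi_i\Big).$$

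Therefore

$$\begin{aligned}\sum_{i<r}\Big(\tau\big(f(x_i)-f(y)\big)-\tfrac12\tau^2\sigma(x_i)^2\Big)&\ge\tfrac12r^2\tau^2\sigma(y)^2+\tau^2\sum_{j=0}^r(j-\tfrac32)\xi_j\\&\ge\tfrac12r^2\tau^2\sigma(y)^2-2\tau^2\xi_0.\end{aligned}$$

Summing (3.3) over the block and discarding $B_{x_i}(w)\ge0$ for $i\ge1$ gives (3.15).

(ii) Let the three parts take $x$ to $y$, $y$ to $y'$, and $y'$ to $z$. Put $\sigma=\sigma(y)$, $g_1=(y-y')/\alpha$, $g_2=(y'-z)/T$, and

$$X=\sigma^2-\sigma(z)^2,\qquad Y=\sigma^2-\|g_1\|^2,\qquad Z=\sigma^2-\|g_2\|^2,\qquad V=\sigma^2-\langle g_1,g_2\rangle,$$

$$W=(T+\alpha)\sigma^2-f(y)+f(z),\qquad\beta=B_y(z),\qquad E=2\tau^2X+84\tau\alpha Y.$$

Then $Y\ge0$, $\beta\ge0$ and $V\ge(Y+Z)/2$. By (3.12), the second copy of $\mathcal B$ satisfies

$$T\big(f(z)-f(w)\big)+\tfrac12\|z-w\|^2+\tfrac12T^2\sigma(z)^2\le\tfrac12\|y'-w\|^2+E+\tau B_y(w). \tag{3.16}$$

Take $w=z$ and $w=y$ in (3.16), and take $w=z$ in (3.3) for the middle iteration. We obtain, respectively,

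$$\tfrac12T^2(Z-X)\le E+\tau\beta, \tag{3.17}$$

$$TW\le\alpha TV+\tfrac12T^2(Z+X)+E, \tag{3.18}$$

$$W\ge TV+\tfrac12\alpha Y+\beta. \tag{3.19}$$

We first show that $X\ge0$. Eliminate $W$ between (3.18) and (3.19), use $V\ge(Y+Z)/2$, and then use (3.17). This gives

$$\frac T2Y+\beta\le\frac\alpha2Z+\frac T2X+\frac ET\le\frac{T+\alpha}{2}X+\frac{T+\alpha}{T^2}E+\frac{\alpha\tau}{T^2}\beta.$$

Substitute the definition of $E$. Since $84\tau\le\alpha/6$, the coefficient of $Y$ on the right is at most $T/3$. The coefficient of $\beta$ is less than $1$, and that of $X$ is positive. Hence $X\ge0$.

Next eliminate $V$ between (3.18) and (3.19), and use (3.17) and $\alpha\ge504\tau$:

$$(T-\alpha)W\le T^2X+2E-\tfrac12\alpha^2Y\le(T^2+4\tau^2)X-84\tau\alpha Y.$$

Put $H=\frac12(3T+\alpha)X-W$. Since $T-\alpha\ge\sqrt2\alpha+\tau$, it follows that

$$(T-\alpha)H\ge\tfrac12\big((T-\alpha)^2-2\alpha^2-8\tau^2\big)X+84\tau\alpha Y\ge84\tau\alpha Y\ge0. \tag{3.20}$$

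Finally, for arbitrary $w\ge0$, add (3.15) for the first copy, (3.3) for the middle iteration, and (3.16). Discard $(\alpha-\tau)B_y(w)\ge0$. With $T'=2T+\alpha$, the sum is

$$\begin{aligned}&T'\big(f(z)-f(w)\big)+\tau B_x(w)+\tfrac12\|z-w\|^2+\tfrac12T'^2\sigma(z)^2+(T+\alpha)H\\&\qquad\le\tfrac12\|x-w\|^2+2\tau^2\big(\sigma(x)^2-\sigma(z)^2\big)+84\tau\alpha Y.\end{aligned}$$

By (3.20), the new block is admissible. □

We can now prove the main result, which is stated in terms of the original, unscaled data.

**Theorem 3.1.** *Assume (H) and (2.3), and run MSI or MRI with the schedule (2.4). Let $j$ be the least index with $T_j\ge14\omega/\mu$, and put $K=2^j$. Then*

$$K\le2100\,\kappa^\theta,$$

*and for every $u^{(0)}\ge0$ and every $k\ge0$,*

$$\|u^{(k)}-u^*\|_2\le\tfrac32\,2^{-\lfloor k/K\rfloor}R_0,\qquad R_0^2:=\|u^{(0)}-u^*\|_2^2+\frac{f(u^{(0)})-f(u^*)}{L}. \tag{3.21}$$

*The same estimate holds for the periodic schedule $t_k=\alpha_{\min\{\nu(k+1),j\}}$, which uses fewer than $84\omega/\mu$ inner iterations in each period of $K$ outer iterations.*

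**Proof.** We return to the scaled data. By Lemma 3.3 and (2.5), every $\mathcal B_i$ with $i\ge1$ is admissible. Define

$$\mathcal U(u)=\tfrac12\|u-u^*\|^2+2\tau^2\sigma(u)^2-\tau B_u(u^*),$$

$$\mathcal V(u)=\|u-u^*\|^2+56\tau\big(f(u)-f(u^*)\big).$$

By (3.1) and (3.2),

$$\tfrac{29}{60}\|u-u^*\|^2\le\mathcal U(u)\le\tfrac12\mathcal V(u). \tag{3.22}$$

For an admissible block from $x$ to $y$, inequality (3.15) with $w=u^*$ reads

$$T\big(f(y)-f(u^*)\big)+\tfrac12\|y-u^*\|^2+\big(\tfrac12T^2+2\tau^2\big)\sigma(y)^2\le\mathcal U(x). \tag{3.23}$$

*Iterates inside a block.* We claim that every iterate $u$ of $\mathcal B_i$ started at $x$, including $x$ itself, satisfies

$$\tfrac{29}{60}\|u-u^*\|^2\le\mathcal U(x). \tag{3.24}$$

For $i\le11$, this follows from (3.22) and (3.23), because every nonempty prefix is admissible. Let $i\ge11$, let $\mathcal B_i$ take $x$ to $y$, and let the iteration of duration $\alpha_i$ take $y$ to $y'$. By (3.3), (3.12) and (3.23),

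$$\mathcal U(y')\le\tfrac12\|y-u^*\|^2+\big(\tfrac12\alpha_i^2+84\tau\alpha_i+2\tau^2\big)\sigma(y)^2\le\mathcal U(x).$$

Here we used $\frac12\alpha_i^2+84\tau\alpha_i\le\frac23\alpha_i^2\le\frac12T_i^2$. The claim for $\mathcal B_{i+1}$ follows by applying the induction hypothesis to both copies of $\mathcal B_i$.

*Contraction over $K$ iterations.* Let $\mathcal B_j$ take $x$ to $y$, and let an iteration of any duration $t\ge\tau$ take $y$ to $y'$. Put $R=\|y'-y\|$, and choose a certificate $(s,\gamma)$ of $G_y$ at $y$ of cost $\sigma(y)^2$. By Lemma 3.1(ii), $G_y(y')\le G_y(y)$. Strong convexity and the certificate, both applied at $(y+y')/2$, give

$$\frac{\hat\mu}8R^2\le\gamma+\frac12\|s\|R\le\gamma+\frac{\|s\|^2}{\hat\mu}+\frac{\hat\mu}{16}R^2.$$

Since $\hat\mu\le2/\eta$, we obtain $R^2\le16\sigma(y)^2/\hat\mu^2$, however large $t$ is. We also have

$$f(y')\le f(y)+\frac\ell2R^2,\qquad\|y-u^*\|^2\le\frac2{\hat\mu}\big(f(y)-f(u^*)\big).$$

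Using (3.1), then $\hat\mu T_j\ge14$, and finally (3.23) and (3.22), we find

$$\begin{aligned}\mathcal V(y')&\le\Big(\frac4{\hat\mu}+56\tau\Big)\big(f(y)-f(u^*)\big)+3R^2\\&\le\frac5{\hat\mu}\big(f(y)-f(u^*)\big)+\frac{48}{\hat\mu^2}\sigma(y)^2\\&\le\tfrac14\Big(2T_j\big(f(y)-f(u^*)\big)+T_j^2\sigma(y)^2\Big)\le\tfrac14\mathcal V(x).\end{aligned}$$

Both schedules consist of copies of $\mathcal B_j$ separated by single iterations of duration at least $\tau$. Hence $\mathcal V(u^{(iK)})\le4^{-i}\mathcal V(u^{(0)})$. By (3.24), (3.22) and $\|\cdot\|_2^2\le2\|\cdot\|^2$,

$$\|u^{(k)}-u^*\|_2^2\le\tfrac{60}{29}\,4^{-\lfloor k/K\rfloor}\mathcal V(u^{(0)}).$$

Since $56\tau/\omega\le1/L$, we have $\mathcal V(u^{(0)})\le R_0^2$. This proves (3.21).

*Counting the iterations.* By (3.1), $j\ge2$. From $\hat\mu T_{j-1}<14$, (2.5) and (3.1), we get $\rho^{j-1}<6832\kappa$. Therefore

$$K=2\rho^{(j-1)\theta}<2(6832\kappa)^\theta<2100\kappa^\theta.$$

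One period of the periodic schedule has total duration $T_j+\alpha_j\le2T_j\le6T_{j-1}<84\omega/\mu$, and $l_k+1\le t_k$. □

The next theorem gives lower bounds. Its part (iii) uses the following result of Jeong and Hong [7]. There is an absolute constant $c>0$ such that, for $\kappa'\ge2$ and $0<\varepsilon\le1/2$, gradient descent with predetermined stepsizes needs $k\ge c\,\kappa'^{\,\theta}\log(1/\varepsilon)$ steps to guarantee

$$\min_{i\le k}\|x_i-x^*\|_2^2\le\varepsilon\|x_0-x^*\|_2^2$$

for all $L'$-smooth, $(L'/\kappa')$-strongly convex functions and all starting points, in all dimensions.

**Theorem 3.2.** *Let $L\ge\mu>0$ and $\omega\ge\mu$. Consider MSI or MRI with prescribed integers $l_0,l_1,\ldots$, and fix $k\ge1$. In (i) and (ii), let $A$ be any symmetric positive definite matrix with smallest eigenvalue $\mu$.*

*(i) If the inner count is constant, there are $b\in\{0,L\}$, $q$ and $u^{(0)}\ne u^*$ such that, for $\Phi(u)=bu$,*

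$$\|u^{(k)}-u^*\|_2\ge\Big(\frac{\kappa}{\kappa+2}\Big)^k\|u^{(0)}-u^*\|_2.$$

*(ii) For arbitrary inner counts, the same holds with some $b\in[0,L]$ and with $\frac{\kappa}{\kappa+2}$ replaced by $\frac{\sqrt{\kappa+1}-1}{\sqrt{\kappa+1}+1}$.*

*(iii) Let $0<\varepsilon\le1/2$. Suppose that $\|u^{(k)}-u^*\|_2^2\le\varepsilon\|u^{(0)}-u^*\|_2^2$ for all problems satisfying (H) with $A=\mu I$, in all dimensions and from all starting points. Then $k\ge c\,\kappa^\theta\log(1/\varepsilon)$.*

**Proof.** Let $z_i$ be the inner iterates from $u$, multiplied by $h$. While they are positive, (2.2) reads

$$(\omega I+M)(z_{i+1}-z_i)=-2\big(Az_i+q+\Phi(u)\big).$$

Put $\mu_M=\mu$ for MSI and $\mu_M=\omega$ for MRI. If $AF(u)=\mu F(u)$, induction gives $z_i=u-\beta_iF(u)$, where

$$1-\mu\beta_i=\Big(1-\frac\mu\omega\Big)\Big(1-\frac{2\mu}{\omega+\mu_M}\Big)^i.$$

Thus an outer iteration with inner count $l+1$ is a gradient step for $f$, whose stepsize $\beta_{l+1}>0$ does not depend on $\Phi$.

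For (i) and (ii), take $q=-(A+bI)\mathbf 1$, so that $u^*=\mathbf 1=(1,\ldots,1)^T$. Let $u^{(0)}-u^*$ be an eigenvector of $A$ for $\mu$, small enough that all inner iterates of the first $k$ outer iterations are positive. The error is then multiplied by

$$\prod_{i<k}\big(1-\beta_{l_i+1}(\mu+b)\big).$$

For every real $\beta$, we have $\max\{|1-\beta\mu|,|1-\beta(\mu+L)|\}\ge L/(L+2\mu)$. This proves (i). Part (ii) is the Chebyshev lower bound on $[\mu,\mu+L]$ for polynomials of degree at most $k$ with value $1$ at $0$.

For (iii), take any $(L+\mu)$-smooth, $\mu$-strongly convex function $f_0$ and any starting point $x_0$. Put

$$\varphi(u)=f_0(u-a\mathbf 1)-\frac\mu2\|u\|_2^2,\qquad q=0,\qquad u^{(0)}=x_0+a\mathbf 1.$$

Then (H) holds. For sufficiently large $a$, the minimizer and the finitely many inner iterates in question are positive. Method 2.1 is then a translate of gradient descent on $f_0$ with predetermined stepsizes. The result of [7] applies with $\kappa'=\kappa+1$. □

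**Remark 3.1.** All the instances in this proof satisfy $R_0^2\le2\|u^{(0)}-u^*\|_2^2$, so the two theorems use comparable measures of the initial error. The proof of Theorem 3.1 also applies to the constant schedule $t_k=\tau$, with $\mathcal B_j$ replaced by a block of $\lceil854\kappa\rceil$ iterations. Consequently, under (H) and (2.3), the best worst-case number of outer iterations for a small relative error $\varepsilon$ is

$$\Theta\big(\kappa\log(1/\varepsilon)\big)\ \text{ for constant inner counts},\qquad\Theta\big(\kappa^\theta\log(1/\varepsilon)\big)\ \text{ for prescribed variable ones}.$$

## 4. An example

We apply the estimates to a model problem. No numerical experiments are reported.

**Example 4.1.** Let $A_0$ be the five-point matrix on an $r\times r$ grid, with diagonal entries $4$ and neighbouring entries $-1$, so that $n=r^2$. For $0<a\le1/20$, take

$$A=a(r+1)^2A_0,\qquad\Phi_i(u_i)=\frac{u_i}{1+u_i}\quad(u_i\ge0).$$

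This is a discretized obstacle problem with diffusion coefficient $a$. We have $L=1$, $\|A\|_2<8a(r+1)^2$, and

$$\mu=8a(r+1)^2\sin^2\frac{\pi}{2(r+1)}\in[8a,\,2\pi^2a].$$

With $\omega=\max\{16a(r+1)^2,12000\}$, the bound (3.21) halves within $2100(8a)^{-\theta}$ outer iterations, for every $q$ and every mesh. By Theorem 3.2(i), no constant inner count guarantees a better order than $a^{-1}$ for this matrix and all diagonal, nondecreasing, $1$-Lipschitz mappings $\Phi$.

The choice $a=(r+1)^{-2}$ with $r\ge4$ gives the matrix and nonlinearity of Example 4.1 in [11]. There $L>\mu$, so Theorem 3.2 of [11] does not apply. With $\omega=12000$, our bound is $O(n^\theta\log(1/\varepsilon))$ outer iterations. Table 1 lists the first inner counts.

**Table 1.** The schedule (2.4) for $\omega/L=12000$

| $\nu(k+1)$ | $0,\ldots,10$ | $11$ | $12$ | $13$ |
|---|---|---|---|---|
| $t_k$ | 199 | 168647 | 407235 | 983235 |
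| $l_k$ for MSI | 98 | 84322 | 203616 | 491616 |

The constants have not been optimized. The number $2100\kappa^\theta$ falls below the stationary lower bound of about $0.35\kappa$ iterations per halving only when $\kappa$ exceeds roughly $5\cdot10^{17}$. The theorems therefore separate orders of growth and do not establish a saving in computing time.

## 5. Conclusions

Under (H) and (2.3), and for the splittings $M=A$ and $M=\Omega$, the number of inner iterations is by itself an acceleration parameter of the modulus-based method. A schedule depending only on $\omega/L$ lowers the worst-case number of outer iterations from order $\kappa\log(1/\varepsilon)$ to order $\kappa^\theta\log(1/\varepsilon)$. This order is optimal among prescribed schedules over the class (H).

For diagonal $\Phi$ alone, our results place the optimal exponent between $1/2$ and $\theta$ without determining it. The Gauss–Seidel and SOR splittings, smaller values of $\omega$, and MSI without the initialization (2.1) are not covered.
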